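# Priority Starvation in Uplink IoT Networks: Exact Delay Exponents for Spatially Interacting Vacation Queues

Claude

*Autonomous unpublished manuscript*

**Abstract**—How long does a low priority packet wait in a crowded part of a grant-free uplink, and which channel allocation shortens that wait? This paper answers both questions for the prioritized multi-stream traffic (PMT) model of Emara, ElSawy and Bauch, without any decoupling approximation. The model has static nodes, finite preemptive priority buffers, Bernoulli arrivals with probabilities in $(0,1)$, Rayleigh fading, positive noise and uncapped channel inversion. We determine the throughput, mean delay and mean peak age of every class up to constant factors that are uniform over all node placements. In a Poisson network, the delay at the typical device has a power-law tail. Its exponent is explicit and does not depend on the arrival probabilities. Under shared allocation, the exponent of class $i$ is that of the top class divided by $1+k_1+\dots+k_{i-1}$, where $k_j$ are the buffer sizes. If the top class is barred from a single channel, the divisor drops to $k_1$ for every lower class. With at least $k_1+2$ channels, this gives every lower class a strictly better exponent than sharing, and the best exponent among all allocations in which each class chooses uniformly from a set of channels.

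**Index Terms**—Internet of Things, priority queues, vacation queues, interacting queues, stochastic geometry, heavy tails, grant-free access

## I. Introduction

An Internet of Things (IoT) device may carry alarms, control messages and routine reports over one radio. With preemptive priority, a routine report is sent only when all more urgent queues are empty. Interference therefore delays it twice. It spoils the report's own transmissions, and it keeps the more urgent queues from draining.

### A. Background and Motivation

Emara, ElSawy and Bauch [1] model such a network as a system of spatially interacting vacation queues. They compare *shared* allocation, in which all classes use all channels, with two *dedicated* allocations, in which each class has its own pool. Their numerical results favor sharing.

That analysis gives every device the coverage probability of the typical device. In a static network, however, a device in a large cell stays there. Its vacations are busy periods of overloaded finite queues, whose lengths are high powers of the inverse coverage probability. Rare cells that hardly affect the average coverage may thus control the delay of the lower classes. We ask how severe this starvation is, and whether sharing remains the best way to limit it.

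### B. Related Work

The representation of priority queues by server vacations is classical [2], [3]. Interacting queues are usually bounded by a dominant system, in which empty queues send dummy packets [4]. Spatiotemporal models of large networks use bounds of this kind [5] or decoupling approximations [6]–[8]. The works [7], [8] allow location-dependent performance, for one traffic stream per device. Priorities between devices are treated in [9], [10]. For PMT, dummy packets do not give an immediate bound, since a backlog also changes the channels on which a device interferes.

For saturated transmitters, Baccelli and Błaszczyszyn [11] showed that the spatial mean of the local delay can be infinite. Haenggi [12] expressed this transition through negative moments of the conditional success probability. Wang, Haenggi and Tan [13] approximated these moments for an uplink with one scheduled user per cell, and found no transition under full channel inversion. These three works involve neither queues nor priorities. We know of no earlier two-sided estimates or exact delay exponents for interacting priority queues in a spatial network.

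Three earlier ideas enter our analysis. Lemma 1 adapts the nearest-node argument of Fanghänel, Kesselheim and Vöcking [14] for linear power assignments. Lemma 4 extends the empty-region argument used for large Poisson–Voronoi cells [15] to devices outside the cell. Finally, [1] observes that a high priority backlog leaves the other dedicated pools underused, and counts this as a drawback. We quantify this effect and show that it protects the lower classes.

### C. Contributions

Under the assumptions of Section II, the results are the following.

- The throughput, mean delay and mean peak age of information (PAoI) of each class are given by one product formula, up to constants independent of the geometry (Theorem 1).
- For Poisson deployments, their tail exponents are determined exactly. This gives a necessary and sufficient condition for each moment of the delay at the typical device to be finite (Theorem 2).
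- In terms of these exponents, sharing is not optimal for the lower classes once there are $k_1+2$ channels. Among pool allocations, it is optimal to withhold one channel from the *top* class (Theorem 3).
- Switching on a top priority stream can change the mean delay of the lowest class from infinite to finite (Corollary 2).

### D. Notation and Organization

We write $|\cdot|$ for both Euclidean norm and area, $\mathbb 1$ for an indicator, and $\mathbb E\{Y;E\}$ for $\mathbb E\{Y\mathbb 1_E\}$. The letters $c,c'$ denote positive constants that may change from line to line. They may depend on the model parameters and on any displayed arguments. They never depend on the node locations, the device or the stationary regime. The notation $a\asymp b$ means $cb\le a\le c'b$.

Section II defines the model. Section III treats the queues in a fixed geometry. Section IV averages over the geometry and compares allocations. Section V gives numerical values, and Section VI concludes. The longer proofs are in the appendices.

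## II. System Model

### A. Spatial and Physical Layer Parameters

Base stations (BSs) and devices form disjoint, nonempty, locally finite sets $\Psi,\Phi\subset\mathbb R^2$. Device $y$ is served by a nearest BS $z(y)$, at distance $d(y)$. It transmits with power $\rho\,d(y)^\eta$, where $\eta>2$ is the path-loss exponent. Its mean received power at BS $z$ is therefore $\rho w_y(z)$, where

$$w_y(z)=\big(d(y)/|y-z|\big)^\eta\in(0,1].$$

We call $(\Psi,\Phi)$ a *deployment* if $\sum_y w_y(z)<\infty$ for every BS $z$. Section III allows any deployment. In Section IV, $\Psi$ and $\Phi$ are independent Poisson point processes (PPPs) with intensities $\lambda$ and $\mu$. These form a deployment almost surely, because the expected sum at a BS is at most $c\int\min(1,|y|^{-\eta})\,dy<\infty$.

The fading gains $h_{y,z}$ are unit exponentials, independent across devices, BSs and slots. The noise power is $\sigma^2>0$ and the decoding threshold is $\theta>0$. If $\mathcal A$ is the set of devices transmitting on a channel, then $y\in\mathcal A$ is decoded at $z=z(y)$ when

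$$h_{y,z}>\theta\Big(\frac{\sigma^2}{\rho}+\sum_{y'\in\mathcal A\setminus\{y\}}w_{y'}(z)\,h_{y',z}\Big).\tag{1}$$

### B. MAC Layer Parameters

Each device has $N$ first come first serve queues. Queue $i$ holds at most $k_i$ packets, where $1\le k_i<\infty$, and class 1 has the highest priority. There are $C$ orthogonal channels. A slot has three steps.

1. Each nonempty device sends the head packet of its highest priority nonempty queue. A class-$i$ packet uses channel $\ell$ with probability $q_i(\ell)$.
2. Decoded packets leave. The others remain for retransmission.
3. Each class-$i$ queue receives a packet with probability $\alpha_i\in(0,1)$, and admits it if there is room.

All random draws are independent. In a *pool allocation*, each $q_i$ is uniform on a set $S_i$ of $C_i$ channels. Three cases are of particular interest.

- **Shared:** every $S_i$ contains all channels.
- **Dedicated:** the $S_i$ are disjoint. Equal allocation (EA) and weighted allocation (WA) from [1] are examples.
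- **Guard:** $S_1$ omits one channel, and every other class uses all channels.

The queue lengths of all devices form a Markov chain on a compact product space. The chain is Feller, since the interference series in (1) converges almost surely even with all devices active, and equality in (1) has probability zero. Hence a stationary regime exists. We do not assume that it is unique, and all results hold for every stationary regime.

Fix a device $x$. Its class-$i$ *throughput* $T_i$ is the stationary probability that it delivers a class-$i$ packet in a slot. The *delay* $W_i$ is the number of slots that an admitted class-$i$ packet spends at $x$, including the slot of delivery. Its mean in the given deployment is $D_i$. Dropped packets do not refresh the age, so the mean PAoI is $\Delta_i=1/T_i+D_i$.

## III. Microscopic Queueing Theory Analysis

### A. Starvation: Motivation and Description

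Let $o=z(x)$, $w_y=w_y(o)$ and $g(w)=\theta w/(1+\theta w)$. Define

$$p(\omega)=\prod_{y\ne x}\big(1-\omega\,g(w_y)\big),\qquad 0\le\omega\le1 .$$

Apart from a noise factor, $p(\omega)$ is the success probability of $x$ on a channel that every other device uses with probability $\omega$. It is positive in every deployment.

In a crowded region, one expects nearly every device to be occupied with class 1. The best channel for a class-$i$ packet is then the one that class 1 uses least. Accordingly, put

$$\omega_i=\min\{q_1(\ell):q_i(\ell)>0\},\qquad p_i=p(\omega_i).$$

Note that $\omega_1>0$. Starting from full buffers, $x$ must clear $k_j$ packets of each class $j<i$ before they refill, and then succeed once more. This suggests a throughput of order

$$\Gamma_i=p_i\prod_{j<i}p_j^{\,k_j}.\tag{2}$$

To prove this, we must control the devices that are *not* occupied with class 1. The control must hold even during the rare runs of successes that let $x$ reach class $i$.

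### B. Residual Load Analysis

Define the *residual load*

$$U_t=\sum_{y\ne x}w_y\,\mathbb 1\{\text{queue 1 of }y\text{ is empty at the start of slot }t\}.$$

We show that $U_t$ is pulled back to a constant level, however large the total load may be. For $\mathcal A\subset\Phi$, write $L_{\mathcal A}(z)=\sum_{y\in\mathcal A}w_y(z)$. The first lemma says that devices served by lightly loaded BSs cannot place a heavy load on any BS.

**Lemma 1.** *For every $\mathcal A\subset\Phi$ and $m>0$,*

$$\sum_{y\in\mathcal A:\ L_{\mathcal A}(z(y))\le m}w_y\le 3^\eta m .$$

*Proof.* Suppose the sum is nonempty. Among the BSs with $L_{\mathcal A}(z)\le m$, let $z^*$ be one nearest to $o$. Every $y$ in the sum satisfies

$$|z^*-o|\le|z(y)-o|\le d(y)+|y-o|\le2|y-o|.$$

Thus $|y-z^*|\le3|y-o|$, and so $w_y\le3^\eta w_y(z^*)$. Summing over $y$ gives at most $3^\eta L_{\mathcal A}(z^*)\le 3^\eta m$. ∎

Let $\mathcal G_t$ be the σ-field generated by the history up to the start of slot $t$ and by three items from slot $t$: all channel choices, all gains to $o$, and the arrivals at $x$. It determines everything that happens to $x$ in slot $t$.

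**Lemma 2.** *There is a constant $v$ such that*

$$\mathbb E\{U_{t+1}\mid\mathcal G_t\}\le(1-\alpha_1)U_t+v .\tag{3}$$

*For every $b>0$ there are constants $b'\in(0,b)$ and $M$, depending on $b$, such that*

$$\mathbb E\{e^{bU_{t+1}}\mid\mathcal G_t\}\le Me^{b'U_t}.\tag{4}$$

*None of these constants depends on the deployment or on the initial state.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Suppose that $x$ sends a class-$j$ packet in slot $t$. Given the history up to the start of the slot, its success probability lies between $c\,p_je^{-\theta U_t}$ and $p_je^{\theta U_t}$.*

*Proof.* Let $a_y(\ell)$ be the conditional probability that $y$ transmits on channel $\ell$. If $x$ chooses $\ell$, then by (1) it succeeds with probability

$$e^{-\theta\sigma^2/\rho}\prod_{y\ne x}\big(1-a_y(\ell)g(w_y)\big).$$

We have $a_y(\ell)=q_1(\ell)$ unless $y$ is counted in $U_t$. Also, $e^{-\theta w}\le1-ag(w)\le1$ for all $a\in[0,1]$. The product is therefore within a factor $e^{\pm\theta U_t}$ of $p(q_1(\ell))$. On the support of $q_j$ we have $p(q_1(\ell))\le p_j$, with equality for at least one $\ell$. Averaging over $\ell$ completes the proof. ∎

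### C. Throughput and Delay in an Arbitrary Deployment

**Theorem 1.** *In the model of Section II, for every deployment, stationary regime, device and class $i$,*

$$T_i\asymp\Gamma_i,\qquad D_i\asymp\Delta_i\asymp1/\Gamma_i .\tag{5}$$

*Moreover, for every $s>0$,*

$$\mathbb E\{W_i^s\}\le c(s)\,\Gamma_i^{-s},\qquad \mathbb P\{W_i>c/\Gamma_i\}\ge c'.\tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The proof also shows that all queues above class $i$ are empty with probability at most $c\prod_{j<i}p_j^{k_j}$. Hence a fraction at least $c\,p_i$ of the class-$i$ attempts succeed. If class $i$ has a channel that class 1 never uses, then $p_i=1$. Its coverage probability then stays bounded away from zero at any device density, because the vacations silence its competitors.

## IV. Macroscopic Large Scale Analysis

Now let $\Psi$ and $\Phi$ be the PPPs of Section II-A, and add the typical device $x$ at the origin. A stationary regime is selected for each realization in any measurable way. Probabilities in this section include the randomness of the deployment. In particular, $W_i$ is the delay of an admitted packet at the typical device.

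### A. The Delay Exponent

Move the origin to the serving BS. A device at $y$ then contributes the load $(d(y)/|y|)^\eta$, so the geometry enters through the sets

$$\Lambda_r=\{y\in\mathbb R^2:\ d(y)\ge r|y|\},\qquad0<r\le1 .$$

The set $\Lambda_1$ is the serving cell. The sets with $r<1$ account for inter-cell interference, including the dependence between transmit powers.

**Lemma 4.** *Let the BSs consist of the origin and a PPP of intensity $\lambda$. For $0<a<1$ and $0<r\le1$,*

$$\log\mathbb E\big\{\exp\big(a\lambda(1+r)^2|\Lambda_r|\big)\big\}\le c(a)\,r^{-2}.$$

*Proof.* See Appendix C. ∎

Define

$$F_i(r)=\big(1-\omega_ig(r^\eta)\big)^{-1}\prod_{j<i}\big(1-\omega_jg(r^\eta)\big)^{-k_j}.$$

Let $s_i>0$ be the solution $s$ of

$$\frac14F_i(1)^{s}+\int_0^1\frac{2F_i(r)^{s}}{(1+r)^3}\,dr=1+\frac\lambda\mu .\tag{7}$$

It exists and is unique, since the left side increases continuously from $1$ to $\infty$ as $s$ runs over $[0,\infty)$.

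**Theorem 2.** *In the Poisson network, let $Y$ be any of $1/T_i$, $D_i$, $\Delta_i$ and $W_i$ at the typical device. Then*

$$\mathbb P\{Y>n\}=n^{-s_i+o(1)}\qquad(n\to\infty).$$

*For $s>0$, the moment $\mathbb E\{Y^s\}$ is finite if and only if $s<s_i$.*

*Proof.* See Appendix D. ∎

**Remark 2.** Equation (7) contains neither the noise power nor the arrival probabilities. If $s_i\le1$, the mean delay is infinite at every positive traffic level. This mean weights all devices equally, as in [11], [12]. The average over all delivered packets in the network is at most $k_i/\mathbb E\{T_i\}<\infty$, because starved devices deliver few packets.

### B. Shared, Dedicated and Guard Allocation

For real $m\ge1$, let $s^*(m)$ solve (7) with $F_i(r)$ replaced by $(1-g(r^\eta)/m)^{-1}$. This is the exponent of a single stream spread over $m$ channels. Put $\hat K_i=1+k_1+\dots+k_{i-1}$.

**Corollary 1.** *Every pool allocation has $s_i=s^*(C_1)/K_i$, where*

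$$K_i=\mathbb 1\{S_i\subseteq S_1\}+\sum_{j<i}k_j\,\mathbb 1\{S_j\subseteq S_1\}.$$

*In particular, the exponents are as follows.*

| Allocation | $s_1$ | $s_i$ for $i\ge2$ |
|---|---|---|
| Shared | $s^*(C)$ | $s^*(C)/\hat K_i$ |
| Dedicated | $s^*(C_1)$ | $s^*(C_1)/k_1$ |
| Guard | $s^*(C-1)$ | $s^*(C-1)/k_1$ |

*Proof.* We have $\omega_j=1/C_1$ if $S_j\subseteq S_1$, and $\omega_j=0$ otherwise. Thus $F_i(r)=(1-g(r^\eta)/C_1)^{-K_i}$. ∎

Under any fixed pool allocation, a sufficiently large top priority buffer therefore makes the mean delay of every lower class infinite. To compare allocations, we need the dependence of $s^*$ on $m$.

**Lemma 5.** *For $1\le m<m'$,*

$$\frac{m-1}{m'-1}<\frac{s^*(m)}{s^*(m')}<\frac m{m'} .$$

*Proof.* Fix $g\in(0,1)$ and let $\varphi_m=-\log(1-g/m)$. The quantity $m\varphi_m=\sum_{l\ge1}g^l/(l\,m^{l-1})$ strictly decreases in $m$. The quantity

$$(m-1)\varphi_m=\frac{m-1}{m-g}\cdot(m-g)\log\Big(1+\frac g{m-g}\Big)$$

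strictly increases, since both factors do. Hence

$$\frac{m-1}{m'-1}\,\varphi_m<\varphi_{m'}<\frac m{m'}\,\varphi_m .$$

Insert these bounds, with $g=g(r^\eta)$, in the equation defining $s^*(m')$, and compare with the equation defining $s^*(m)$. ∎

**Theorem 3.** *Consider the Poisson network and a class $i\ge2$.*

*(a) A dedicated allocation has a smaller exponent $s_i$ than the shared allocation if $C_1/C\le k_1/\hat K_i$. It has a larger one if $(C_1-1)/(C-1)\ge k_1/\hat K_i$.*

*(b) If $C\ge k_1+2$, the guard allocation maximizes $s_i$ over all pool allocations, and*

$$\frac{s_i^{\rm guard}}{s_i^{\rm shared}}>\frac{C-2}{C-1}\cdot\frac{\hat K_i}{k_1}\ge1,\qquad\frac{s_1^{\rm guard}}{s_1^{\rm shared}}>\frac{C-2}{C-1}.$$

*Proof.* Part (a) and the strict inequalities in (b) follow from Corollary 1 and Lemma 5 with $m'=C$. The remaining inequality follows from $\hat K_i\ge k_1+1$ and $C-2\ge k_1$.

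For optimality, consider any pool allocation. If $C_1=C$, its exponents equal those of the shared allocation. Otherwise $C_1\le C-1$ and $K_i\ge k_1$. Since $s^*$ is increasing by Lemma 5, its exponent is at most $s^*(C-1)/k_1$. ∎

**Remark 3.** The restriction to pool allocations is needed. If all classes use one law whose smallest positive entry is $\omega$, then $s_i=s^*(1/\omega)/\hat K_i\ge s^*(1)/(\omega\hat K_i)$. A rarely used channel can thus make any prescribed moment finite, although the constants in Theorem 1 depend on $\omega$.

### C. Relief Through Additional Traffic

**Corollary 2.** *Consider the Poisson network with three classes and dedicated pools of $m$ channels each. Suppose that $k_1<s^*(m)\le k_2$. The mean class-3 delay at the typical device is finite for every $\alpha_1\in(0,1)$. It is infinite if class 1 is switched off and the pools are left unchanged.*

*Proof.* With class 1 present, $s_3=s^*(m)/k_1>1$. Without it, class 2 is the top class of a two-class system, and the exponent of class 3 is $s^*(m)/k_2\le1$. ∎

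Whenever $k_1<k_2$, the hypothesis holds on an interval of values of $\mu/\lambda$. Indeed, $s^*(m)$ decreases continuously from $\infty$ to $0$ as $\mu/\lambda$ grows. Ye [16] describes a related paradox for the stability of multiclass networks with routing.

## V. Numerical Results

We use the parameters of [1]: $N=3$, $k_1=k_2=k_3=8$, $C=64$ and $\eta=4$. The load is $\kappa=\mu/(\lambda C)$ devices per BS per channel. Setting $s=1$ in (7) gives the critical load, at and above which the mean delay and mean PAoI of the typical device are infinite. The table lists rounded values for $\theta=-10$ dB, with the EA and WA pools of [1] adjusted to whole channels. The entries are evaluations of (7), not simulations.

| Allocation | $C_1$ | Class 1 | Class 2 | Class 3 |
|---|---|---|---|---|
| Shared | 64 | 34.2 | 3.78 | 1.99 |
| Dedicated-EA | 22 | 11.7 | 1.45 | 1.45 |
| Dedicated-WA | 9 | 4.77 | 0.58 | 0.58 |
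| Guard | 63 | 33.7 | 4.19 | 4.19 |

Sharing beats both dedicated schemes of [1], in agreement with the ranking there. However, one guard channel more than doubles the critical load of class 3, while class 1 loses less than 2%. The load $\kappa=8$, which is studied in [1], is above the critical load of both lower classes for every pool allocation at this threshold.

Sharing also loses to suitable dedicated allocations. By Theorem 3(a), a dedicated allocation has a better class-3 exponent than sharing exactly when $C_1\ge31$. It has a better class-2 exponent exactly when $C_1\ge57$. These two thresholds hold for all $\theta$, $\eta$ and $\mu/\lambda$.

The comparisons concern tails and the finiteness of moments. The constants in Theorem 1 are large and have not been optimized, so the results do not rank allocations in ordinary cells. They also do not cover a cap on transmit power.

## VI. Conclusion

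The interacting finite-buffer vacation queues of a PMT uplink with full channel inversion can be solved up to constant factors, uniformly over deployments. The reason is that the load from devices with no top priority packet has bounded exponential moments at every BS. In a Poisson network, this yields exact delay exponents that do not depend on the traffic level. With shared channels, every higher priority buffer place worsens the exponent of a class. One channel closed to the top class removes the contribution of all buffers except the first.

## Appendix A: Proof of Lemma 2

Let $V_z$ be the sum of $w_y$ over the devices decoded at BS $z$ in slot $t$, and let $V=\sum_zV_z$.

*Each $V_z$ is bounded.* Consider the devices decoded at $z$ on one channel, and let $H$ be the sum of their gains to $z$. By (1), each of these gains exceeds $\theta H/(1+\theta)$. There are thus at most $1+1/\theta$ such devices. Hence $V_z\le B:=C(1+1/\theta)$.

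*The sum $V$ has bounded exponential moments.* Given $\mathcal G_t$, the variables $V_z$ with $z\ne o$ are independent, since they depend on disjoint families of gains. Let $\mathcal A$ be the set of transmitters on one channel. For $w\in[0,1]$ we have $1+\theta w\ge(1+\theta)^w$. So a device $y\in\mathcal A$ with $z(y)\ne o$ is decoded with conditional probability at most

$$\prod_{y'\in\mathcal A\setminus\{y\}}\frac1{1+\theta w_{y'}(z(y))}\le(1+\theta)^{1-L_{\mathcal A}(z(y))}.$$

Group the devices according to $m=\lceil L_{\mathcal A}(z(y))\rceil$, apply Lemma 1, and sum over the channels. This gives

$$\mathbb E\{V\mid\mathcal G_t\}\le v:=B+3^\eta C\sum_{m\ge1}m(1+\theta)^{2-m}.$$

By convexity, $e^{bV_z}\le1+(e^{bB}-1)V_z/B$. Independence then yields

$$\mathbb E\{e^{bV}\mid\mathcal G_t\}\le M:=\exp\big(bB+(e^{bB}-1)v/B\big).$$

*Arrivals give the contraction.* A device counted in $U_{t+1}$ was either counted in $U_t$ or decoded in slot $t$. These candidates have total weight at most $U_t+V$. A candidate is counted only if it has no class-1 arrival, which happens independently with probability $1-\alpha_1$. This proves (3).

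For (4), put $b'=\log(\alpha_1+(1-\alpha_1)e^b)\in(0,b)$. The function $w\mapsto\log(\alpha_1+(1-\alpha_1)e^{bw})$ is convex and vanishes at $0$, so it is at most $b'w$ on $[0,1]$. Averaging $e^{bU_{t+1}}$ over the arrivals at devices other than $x$ therefore gives at most $e^{b'(U_t+V)}$. The exponential bound on $V$ finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Let $L=\sum_{y\ne x}w_y$. Since $U_t\le L<\infty$, all exponential moments of $U_t$ are finite.

**Step 1: Upper bound on the throughput.** Work in a stationary regime. For $\mathbf n\in\mathbb Z_{\ge0}^N$, put $\mathbf p^{\mathbf n}=\prod_jp_j^{n_j}$. Let $E_t(\mathbf n)$ be the event that, for every $j$, queue $j$ of $x$ has at least $n_j$ free places at the start of slot $t$. We prove by induction on $\sum_j n_j$ that

$$\mathbb E\{e^{bU_0};E_0(\mathbf n)\}\le c(b,\mathbf n)\,\mathbf p^{\mathbf n}\qquad\text{for all }b>0.\tag{8}$$

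Since $b'<b$, there is a constant $M'$, depending on $b$, such that

$$Me^{b'u}\le\tfrac12e^{bu}+M'\qquad(u\ge0).\tag{9}$$

For $\mathbf n=\mathbf 0$, stationarity, (4) and (9) give $\mathbb E\{e^{bU_0}\}\le2M'$.

Now let $\mathbf n\ne\mathbf 0$, and let $\mathbf e_j$ be the $j$-th unit vector. Define

$$H_t=\bigcup_{j:\,n_j\ge1}\Big(E_t(\mathbf n-\mathbf e_j)\cap\{x\text{ delivers a class-}j\text{ packet in slot }t\}\Big).$$

At most one packet leaves $x$ in a slot, so

$$E_{t+1}(\mathbf n)\subseteq E_t(\mathbf n)\cup H_t.\tag{10}$$

Lemma 3 and the induction hypothesis with exponent $b+\theta$ give

$$\mathbb E\{e^{bU_0};H_0\}\le c(b,\mathbf n)\,\mathbf p^{\mathbf n}\qquad\text{for all }b\ge0.\tag{11}$$

Call a slot *blocked* if $h_{x,o}\le\theta\sigma^2/\rho$ and $x$ has an arrival in every class. Slots are blocked independently of the past, with probability $\beta=(1-e^{-\theta\sigma^2/\rho})\prod_j\alpha_j>0$. After $k=\max_jk_j$ consecutive blocked slots, all queues of $x$ are full, which excludes $E_k(\mathbf n)$. Iterating (10) therefore gives

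$$\mathbb P\{E_k(\mathbf n)\}\le(1-\beta^k)\,\mathbb P\{E_0(\mathbf n)\}+k\,\mathbb P\{H_0\}.$$

By stationarity and (11),

$$\mathbb P\{E_0(\mathbf n)\}\le k\beta^{-k}\,\mathbb P\{H_0\}\le c(\mathbf n)\,\mathbf p^{\mathbf n}.\tag{12}$$

Both events on the right of (10) belong to $\mathcal G_t$. Hence (4) and (9) give

$$\mathbb E\{e^{bU_1};E_1(\mathbf n)\}\le\tfrac12\mathbb E\{e^{bU_0};E_0(\mathbf n)\}+M'\,\mathbb P\{E_0(\mathbf n)\}+M\,\mathbb E\{e^{b'U_0};H_0\}.$$

By stationarity, the first term on the right is half the left side. The other two terms are bounded by (12) and (11). This proves (8).

Take $\mathbf n=(k_1,\dots,k_{i-1},0,\dots,0)$. Then $E_0(\mathbf n)$ is the event that all queues above class $i$ are empty. Lemma 3 and (8) give

$$T_i\le p_i\,\mathbb E\{e^{\theta U_0};E_0(\mathbf n)\}\le c\,\Gamma_i .$$

**Step 2: Time to the next delivery.** Start from an arbitrary state at slot $0$. Let $\tau$ be the number of slots up to and including the first class-$i$ delivery at $x$. We show that

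$$\mathbb E\{\tau\}\le c/\Gamma_i.\tag{13}$$

Put $u=2v/\alpha_1$ and $n_0=2+\sum_{j<i}k_j$. If $U_t\le u$, then (3) and Markov's inequality give

$$\mathbb P\{U_{t+1}\le u\mid\mathcal G_t\}\ge\alpha_1/2.\tag{14}$$

Suppose that $U_0\le u$. Consider the event that, in each slot $t$ until a class-$i$ delivery occurs:

- $x$ has a class-$i$ arrival and no other arrival;
- $U_{t+1}\le u$;
- $x$ is decoded, unless $t=0$.

On this event, queue $i$ is nonempty from slot $1$ on, and the higher queues only drain. So at most $k_j$ successes of each class $j<i$ and one success of class $i$ are required. By Lemma 3 and (14), slot $0$ meets its requirements with probability at least $c$. A later slot in which $x$ sends class $j$ meets them with conditional probability at least $c\,p_j$. Since $p_j\le1$, we obtain

$$\mathbb P\{\tau\le n_0\}\ge c\,\Gamma_i\qquad\text{whenever }U_0\le u.$$

For an arbitrary initial state, the Markov property now gives

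$$c\,\Gamma_i\sum_{t\ge0}\mathbb P\{t<\tau,\ U_t\le u\}\le\sum_{t\ge0}\mathbb P\{t<\tau\le t+n_0\}\le n_0.\tag{15}$$

To count the remaining slots, let $\tau_n=\min(\tau,n)$. Summing (3) over $t<\tau_n$ gives

$$0\le\mathbb E\{U_{\tau_n}\}\le L+\mathbb E\Big\{\sum_{t<\tau_n}(v-\alpha_1U_t)\Big\}.$$

Since $\alpha_1u=2v$, it follows that

$$\sum_{t\ge0}\mathbb P\{t<\tau_n,\ U_t>u\}\le\frac L{2v}+\frac12\mathbb E\{\tau_n\}.$$

Combine this with (15) and let $n\to\infty$. The result is $\mathbb E\{\tau\}\le c/\Gamma_i+L/v$. Finally,

$$\Gamma_i\le p_1\le\exp\big(-\omega_1\theta L/(1+\theta)\big),$$

so $L\le c/\Gamma_i$. This proves (13).

**Step 3: Conclusion.** By (13), there is an integer $n_1\le c/\Gamma_i$ such that $\mathbb P\{\tau>n_1\}\le1/2$ from every state. In a stationary regime, $n_1T_i\ge\mathbb P\{\tau\le n_1\}\ge1/2$. With Step 1, this gives $T_i\asymp\Gamma_i$.

The Markov property gives $\mathbb P\{\tau>ln_1\}\le2^{-l}$ for every integer $l\ge1$ and every initial state. An admitted packet leaves within $k_i$ class-$i$ deliveries. Therefore

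$$\mathbb P\{W_i>k_i\,l\,n_1\}\le k_i2^{-l},$$

which proves the moment bound in (6).

By Little's law, $T_iD_i$ is the mean length of queue $i$ at the start of a slot. This mean lies in $[\alpha_i,k_i]$, because an arrival leaves the queue nonempty. Hence (5) holds. The Paley–Zygmund inequality gives

$$\mathbb P\{W_i>D_i/2\}\ge\frac{D_i^2}{4\,\mathbb E\{W_i^2\}}\ge c',$$

which completes (6). ∎

## Appendix C: Proof of Lemma 4

By scaling, take $\lambda=1$. Choose $\varepsilon\in(0,1)$ with $a'=a/(1-\varepsilon)^2<1$, and put $m=\lceil4/(\varepsilon r)\rceil$. For each $j\ge0$, divide the shell

$$\{y:\ 2^jm\le\|y\|_\infty<2^{j+1}m\}$$

into $12m^2$ squares of side $2^j$. These squares cover the plane except for a central square of area $4m^2$.

Let $y\in\Lambda_r$ and $y'=(1+r-\varepsilon r)y$. The open disc of radius $r|y|$ about $y$ contains no BS. It contains the open disc of radius $\varepsilon r|y|$ about $y'$. If $y'$ lies in a square $Q$ of shell $j$, then

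$$\operatorname{diam}Q<2\cdot2^j\le\varepsilon r|y'|/2\le\varepsilon r|y|.$$

So $Q$ contains no BS. The dilated set $(1+r-\varepsilon r)\Lambda_r$ is thus covered by the central square and the empty squares. Since $1+r-\varepsilon r\ge(1-\varepsilon)(1+r)$,

$$a(1+r)^2|\Lambda_r|\le a'\Big(4m^2+\sum_Q|Q|\,\mathbb 1\{Q\text{ is empty}\}\Big).$$

The squares are empty independently, with probabilities $e^{-|Q|}$. Each contributes a factor at most $1+e^{-(1-a')|Q|}$ to the exponential moment. The logarithm of that moment is therefore at most

$$4m^2+12m^2\sum_{j\ge0}e^{-(1-a')4^j}\le c(a)\,r^{-2}.\qquad∎$$

## Appendix D: Proof of Theorem 2

It suffices to prove

$$\mathbb E\{\Gamma_i^{-s}\}<\infty\qquad(0<s<s_i),\tag{16}$$

$$\mathbb P\{1/\Gamma_i>n\}\ge c\,n^{-s_i}\qquad(n\ge1).\tag{17}$$

Indeed, Theorem 1, applied given the deployment, transfers both bounds to $Y$. Markov's inequality then gives the upper tail estimate, and (17) makes all moments of order at least $s_i$ infinite.

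Let $\mathbb E^o$ denote expectation when the BSs are $\Psi\cup\{0\}$ and the other devices are $\Phi$. The value of $\Gamma_i$ does not depend on the position of $x$ within its cell. By the Mecke formula [17], the network seen from the serving BS of the typical device has this law, weighted by $\lambda$ times the cell area. That is, for every nonnegative measurable $\phi$,

$$\mathbb E\{\phi(1/\Gamma_i)\}=\mathbb E^o\Big\{\lambda|\Lambda_1|\ \phi\Big(\prod_{y\in\Phi}F_i\big(d(y)/|y|\big)\Big)\Big\}.\tag{18}$$

Let $\xi$ take values in $(0,1]$, with $\mathbb P\{\xi\ge r\}=(1+r)^{-2}$. Equation (7) states that $\mathbb E\{F_i(\xi)^{s_i}\}=1+\lambda/\mu$.

**Proof of (16).** Put $f=F_i^s-1$. Then $f(0)=0$ and $0\le f'(r)\le c(s)r^{\eta-1}$. Since $0<s<s_i$,

$$J:=\mathbb E\{f(\xi)\}=\int_0^1\frac{f'(r)}{(1+r)^2}\,dr\in(0,\lambda/\mu).$$

Averaging (18) over $\Phi$ with the Poisson generating functional gives

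$$\mathbb E\{\Gamma_i^{-s}\}=\mathbb E^o\{\lambda|\Lambda_1|e^{\mu G}\},$$

where

$$G=\int_{\mathbb R^2}f\big(d(y)/|y|\big)\,dy=\int_0^1f'(r)|\Lambda_r|\,dr .$$

Choose $\zeta>1$ with $a=\zeta\mu J/\lambda<1$. Define

$$\nu(dr)=\frac{f'(r)\,dr}{J(1+r)^2},\qquad X_r=a\lambda(1+r)^2|\Lambda_r|,\qquad\psi(r)=\log\mathbb E^o\{e^{X_r}\}.$$

Then $\nu$ is a probability measure on $(0,1)$, and $\zeta\mu G=\int X_r\,\nu(dr)$. By Lemma 4 and $\eta>2$,

$$\int\psi\,d\nu\le c(a,s)\int_0^1r^{\eta-3}\,dr<\infty .$$

Jensen's inequality gives

$$\mathbb E^o\Big\{\exp\int(X_r-\psi(r))\,\nu(dr)\Big\}\le\int\mathbb E^o\{e^{X_r-\psi(r)}\}\,\nu(dr)=1 .$$

Hence $\mathbb E^o\{e^{\zeta\mu G}\}<\infty$. Lemma 4 also shows that $|\Lambda_1|$ has moments of all orders. Hölder's inequality now proves (16).

**Proof of (17).** Under $\mathbb E^o$, let $R$ be the distance from the origin to the nearest other BS. Then $\pi R^2$ is exponential with rate $\lambda$, and $|\Lambda_1|\ge\pi R^2/4$. For $0<|y|<R$,

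$$d(y)/|y|\ge\min(1,\,R/|y|-1).$$

If $y$ is uniform in the disc of radius $R$, the right side has the law of $\xi$, whatever the value of $R$.

Let $\mathcal N$ be the number of points of $\Phi$ in this disc, and put $\chi=\mu/(\lambda+\mu)$. Integrating over $\pi R^2$ gives

$$\mathbb E^o\{\lambda\pi R^2;\ \mathcal N=l\}=(l+1)(1-\chi)^2\chi^l .$$

The sum of these weights over $l\ge m$ is $\chi^m(1+m(1-\chi))$, which is at least $\chi^m$.

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Put $Z_l=\prod_{j\le l}F_i(\xi_j)$, and let $l^*$ be the first $l$ with $Z_l>n$. The function $F_i$ is increasing and at least $1$. Keeping only the devices inside the disc in (18) therefore gives

$$\mathbb P\{1/\Gamma_i>n\}\ge\frac14\sum_{l\ge0}(l+1)(1-\chi)^2\chi^l\,\mathbb P\{l^*\le l\}\ge\frac14\,\mathbb E\{\chi^{l^*}\}.$$

We finish with the classical Cramér–Lundberg change of measure. By (7), $\chi F_i^{s_i}$ is a probability density with respect to the law of $\xi$. Let $\tilde{\mathbb E}$ denote expectation when the $\xi_j$ are independent with this tilted law. Since $F_i>1$ on $(0,1]$, the index $l^*$ is almost surely finite under both laws. Also $Z_{l^*}\le nF_i(1)$. Changing measure on each event $\{l^*=l\}$ gives

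$$\mathbb E\{\chi^{l^*}\}=\tilde{\mathbb E}\{Z_{l^*}^{-s_i}\}\ge\big(nF_i(1)\big)^{-s_i}.$$

This proves (17), and with it the theorem. ∎
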